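\documentclass[leqno,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\b{\boldsymbol}

\title{A Sharp Threshold for the Accuracy of\\
Nonlinear Spectral Core--Periphery Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear spectral method of Tudisco and Higham ranks the nodes of a network
by sorting the solution of a relaxed maximum likelihood reordering problem. The
relaxation has a smoothing exponent $\alpha$ and a norm exponent $p$. We ask how
well this ranking solves the original problem, written as the minimization of the
min sum vertex cover cost. On connected unweighted networks with at most $n$ nodes,
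we prove that the worst-case approximation ratio is within absolute constant
factors of $(\sum_{k=1}^n k^{-2\kappa})^{1/2}$, where $\kappa=(\alpha-1)/(p-1)$.
The ratio is bounded if and only if $p<2\alpha-1$, and this criterion also holds
for weighted networks. For the $\ell_r$ version of the cost the threshold moves to
$p=\alpha+(\alpha-1)/r$. We also give sharp bounds that do not involve $n$, and an
explicit constant for $\alpha\le p<2\alpha-1$. The results concern global solutions
of the relaxation, to which the method converges when $p>\alpha$.
\end{abstract}

\section{Motivation}\label{sec:mot}
A spectral method for a discrete problem on a network usually has two stages:
\begin{itemize}
\item \emph{relaxation}, where the discrete problem is replaced by a continuous one
that leads to an eigenvector, and
\item \emph{rounding}, where the eigenvector is converted back into a partition or
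an ordering.
\end{itemize}
For graph partitioning, Cheeger's inequality accounts for the loss over both
stages. Here we seek such an account for core--periphery detection, where the aim
is to find a set of core nodes that meets most of the edges \cite{BE}.

Tudisco and Higham \cite{TH19} posed the detection task as an optimization over
node orderings, and identified it with maximum likelihood reordering under a
logistic random graph model. They relaxed it to a nonlinear eigenvalue problem with
exponents $\alpha$ and $p$, which can be solved globally when $p>\alpha$. The nodes
are then sorted by the entries of the eigenvector. This leaves a basic question:
\emph{is the resulting ordering a good solution of the problem that was relaxed?}

One might expect the answer to turn on $\alpha$, which controls how well the
relaxed objective approximates the original one. Up to constant factors, we find
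that it depends only on
\begin{equation}\label{eq:kappa}
\kappa=\frac{\alpha-1}{p-1},
\end{equation}
the quantity that appears in \cite{TH19} as a rate of convergence. For fixed
$\alpha$ and $p$, and with the cost defined in subsection~\ref{sec:cost}, the
worst-case approximation ratio over connected unweighted networks with at most $n$
nodes has order
\[
1\ \text{ if } p<2\alpha-1,\qquad
\sqrt{\log n}\ \text{ if } p=2\alpha-1,\qquad
n^{1/2-\kappa}\ \text{ if } p>2\alpha-1 .
\]
The threshold lies strictly inside the range where the relaxation can be solved
globally. The choice $p=2\alpha$ made in \cite{TH19} falls just on the unbounded
side.

Section~\ref{sec:bg} fixes notation and reviews earlier work. In
section~\ref{sec:scores} we extract the properties of the core scores that we need.
Section~\ref{sec:acc} contains the upper bound, the networks that attain it, and
the main theorem with its consequences. We compare with other rankings in
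section~\ref{sec:comp} and close with a discussion in section~\ref{sec:disc}.

\section{Background}\label{sec:bg}
\subsection{Notation}
All networks $G=(V,E)$ are connected and undirected, with $n\ge2$ nodes, no loops,
and edge weights $a_e>0$. A network is unweighted if every $a_e=1$. For
$F\subseteq E$ we put $a(F)=\sum_{e\in F}a_e$. The total weight is $W=a(E)$ and the
degree of node $v$ is $d_v=\sum_{e\ni v}a_e$. An \emph{ordering} $\b\sigma$ assigns
distinct positions $\sigma_v\in\{1,\dots,n\}$ to the nodes, with position $1$ at
the center of the core.

Throughout, $\alpha\ge1$, $p>1$ and $r\ge1$ are finite, and $\kappa$ is given by
\eqref{eq:kappa}. We write $X\lesssim Y$ when $X\le CY$ for a constant $C$ that
depends \emph{only on $r$}, and $X\asymp Y$ when $X\lesssim Y\lesssim X$.

\subsection{The Cost of an Ordering}\label{sec:cost}
The logistic core--periphery detection problem of \cite{TH19} is to maximize
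\[
f_\infty(\b\pi)=2\sum_{e=\{u,v\}}a_e\max\{\pi_u,\pi_v\}
\]
over permutation vectors $\b\pi$. Put $\sigma_v=n+1-\pi_v$, and let
$t_e=t_e(\b\sigma)=\min_{v\in e}\sigma_v$ be the size that the core must reach
before it meets $e$. Define
\[
T_r(\b\sigma)=\Big(\sum_{e}a_e\,t_e^{\,r}\Big)^{1/r},\qquad
T_r^\star=\min_{\b\sigma}T_r(\b\sigma).
\]
Then $f_\infty(\b\pi)=2(n+1)W-2T_1(\b\sigma)$, so the detection problem is to
minimize $T_1$. For an unweighted network, the proof of \cite[Theorem~3.1]{TH19}
shows that the negative log-likelihood of $\b\sigma$ is a multiple of
$T_1(\b\sigma)$ plus a constant. Taking $r>1$ penalizes more heavily the edges that
lie deep in the periphery.

A uniformly random ordering has $\mathbb E\,t_e=(n+1)/3$, so on average it attains
two thirds of the upper bound $2(n+1)W$ for $f_\infty$. A constant-factor guarantee
for $f_\infty$ is therefore trivial, and we compare costs instead. We will also use
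the \emph{deficit}
\begin{equation}\label{eq:eta}
\eta(\b\sigma)=\frac{T_1(\b\sigma)}{(n+1)W}=1-\frac{f_\infty(\b\pi)}{2(n+1)W},
\qquad \eta^\star=\min_{\b\sigma}\eta(\b\sigma)\le\frac13 .
\end{equation}
Apart from having $n+1$ in place of $n$, the quantity $1-\eta$ is the normalized
quality measure used in the experiments of \cite{TH19}.

Minimizing $T_1$ is known in combinatorial optimization as \emph{min sum vertex
cover}. Feige, Lov\'asz and Tetali \cite{FLT} showed that it is NP-hard, that an
adaptive greedy rule has ratio at most $4$, and that linear programming gives ratio
$2$. Bansal, Batra, Farhadi and Tetali \cite{BBFT} improved this to $16/9$, which
is reported in \cite{BDMOS} as the best published ratio for general graphs. The
$\ell_r$ costs are studied in \cite{GGKT,BBFT}. We do not improve on $16/9$. Our
subject is the ordering obtained from a single sort of the spectral core scores.

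\subsection{The Relaxed Problem}
With $\mu_\alpha(x,y)=(x^\alpha+y^\alpha)^{1/\alpha}$, the relaxation in
\cite{TH19} is
\begin{equation}\label{eq:relax}
\max_{\b x\ge0,\ \|\b x\|_p=1}f_\alpha(\b x),\qquad
f_\alpha(\b x)=2\sum_{e=\{u,v\}}a_e\,\mu_\alpha(x_u,x_v).
\end{equation}
A \emph{spectral ordering} lists the nodes in nonincreasing order of the entries of
a global solution of \eqref{eq:relax}, with ties broken arbitrarily. We let
$R_r(n)$ be the largest value of $T_r(\b\sigma)/T_r^\star$ over unweighted networks
with at most $n$ nodes and their spectral orderings $\b\sigma$.

For $p>\alpha>1$, problem \eqref{eq:relax} has a unique solution, and the nonlinear
spectral method (NSM) converges to it from any positive vector; see
\cite[Theorem~4.5]{TH19} and \cite[Theorem~4.1]{TH23}. Strict inequalities between
entries of the limit eventually hold for the iterates, so sorting any sufficiently
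late iterate gives a spectral ordering. Our proofs do not use these convergence
results, and they also cover global solutions for $p\le\alpha$.

The method has been extended to hypergraphs \cite{TH23} and to multiplex networks
\cite{BST}. The theory in these papers addresses the solution of the continuous
problem, and the rankings are assessed by experiment. We know of no published bound
that compares a spectral ordering with an optimal one. The closest analogue is the
analysis by B\"uhler and Hein \cite{BH} of thresholded $p$-Laplacian eigenvectors
for graph partitioning.

\section{Core Scores as Discounted Degrees}\label{sec:scores}
Consider the function
\[
\Psi(\b x)=\tfrac12f_\alpha(\b x)-\tfrac1p\|\b x\|_p^p,\qquad \b x\ge0 .
\]
If $\|\b x\|_p=1$, the maximum of $\Psi$ on the ray through $\b x$ is
$(1-1/p)(f_\alpha(\b x)/2)^{p/(p-1)}$, which increases with $f_\alpha(\b x)$. Hence
every solution of \eqref{eq:relax} has a positive multiple that maximizes $\Psi$.
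From now on $\b x$ denotes this multiple. For a node $v$ and an edge $e=\{u,v\}$ we
set
\[
z_v=x_v^{p-1},\qquad m_e=\max\{z_u,z_v\},\qquad
w_e=\mu_\alpha(x_u,x_v)^{1-\alpha}.
\]
A spectral ordering sorts $\b z$, which we call the score. Since
$x_v^{\alpha-1}=z_v^\kappa$, whenever $m_e>0$ we have
\begin{equation}\label{eq:w}
2^{-\beta}m_e^{-\kappa}\le w_e\le m_e^{-\kappa},\qquad
\text{where }\beta=1-1/\alpha<1 .
\end{equation}

\begin{lemma}\label{lem:scores}
Every node $v$ has the following properties.
\begin{enumerate}
\item For $t>0$, the edges $e\ni v$ with $m_e\le t$ have total weight at most $6t$.
In particular, $m_e\ge a_e/6$ for every edge.
\item If $z_v>0$, then $z_v\le d_v$ and
\begin{equation}\label{eq:load}
\sum_{e\ni v}a_e\,\ell_{ve}=1,\qquad\text{where }\ell_{ve}=z_v^{\kappa-1}w_e .
\end{equation}
\item If $z_v=0$, then $\kappa\ge1$. If $z_v=0$ and $\kappa=1$, then
$\sum_{e\ni v}a_ew_e\le1$.
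\end{enumerate}
\end{lemma}
\begin{proof}
Let $F$ be the set of edges in the first statement, which we may assume to be
nonempty, and let $\xi=t^{1/(p-1)}$. Both ends of each edge in $F$ have entries at
most $\xi$. Raise $x_v$ to $(1+1/p)\xi$. No term of $f_\alpha$ decreases. By
convexity, for $\{u,v\}\in F$ the value of $\mu_\alpha$ grows by at least
\[
\mu_\alpha\big((1+\tfrac1p)\xi,x_u\big)-\mu_\alpha(\xi,x_u)
\ge\frac\xi p\Big(\frac{\xi}{\mu_\alpha(\xi,x_u)}\Big)^{\alpha-1}\ge\frac{\xi}{2p}.
\]
The term $\|\b x\|_p^p/p$ grows by at most $(1+1/p)^p\xi^p/p\le3\xi^p/p$. As $\b x$
maximizes $\Psi$, we get $a(F)\le6\xi^{p-1}=6t$. Letting $t$ decrease to $m_e$ gives
$m_e\ge a_e/6$.

If $z_v>0$, the equation $\partial_v\Psi=0$ reads
$z_v=\sum_{e\ni v}a_ez_v^\kappa w_e$. This is \eqref{eq:load}, and it gives
$z_v\le d_v$ because $z_v^\kappa w_e\le1$.

If $z_v=0$, all neighbors of $v$ have positive entries, by the first statement.
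Raising $x_v$ to a small $\varepsilon>0$ changes $\Psi$ by
\[
(1+o(1))\frac{\varepsilon^\alpha}{\alpha}\sum_{e\ni v}a_ew_e-\frac{\varepsilon^p}{p}.
\]
This cannot be positive, which proves the third statement.
\end{proof}

In words, $z_v$ is a degree in which an edge to a neighbor $u$ with a higher score
is discounted by roughly $(z_v/z_u)^\kappa$. For $\alpha=1$ there is no discount
and $z_v=d_v$.

An informal calculation shows why $\kappa=1/2$ matters. Join $h$ \emph{hubs}
completely to $N\gg h$ \emph{decoys}. A decoy has
$z_v^{1-\kappa}\approx hN^{-\kappa}$, so about $N^\kappa$ hubs suffice to lift all
the decoys above any node of degree two. With the hubs listed first, these edges
contribute about $h^2N\approx N^{1+2\kappa}$ to $T_1$. Now attach a path with
$P=N^{1/2+\kappa}$ edges. It costs about $P^2=N^{1+2\kappa}$ in a good ordering, but
at least $PN$ when it waits behind the decoys. The ratio is $N^{1/2-\kappa}$. The
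next section shows that the worst case is a superposition of such examples.

\section{Accuracy of the Spectral Ordering}\label{sec:acc}
We use the abbreviations
\[
\theta=\frac r{r+1},\qquad\delta=1-\frac\kappa\theta,\qquad
s_L=\sum_{l=0}^L2^{\delta l}.
\]
Since $\delta\le1$, we have $s_{L+1}\le3s_L$. Moreover,
\begin{equation}\label{eq:dyadic}
\sum_{k=1}^nk^{-\kappa/\theta}\asymp s_{\lceil\log_2n\rceil}.
\end{equation}
For $\kappa\le1$ this follows by grouping the terms with $2^l\le k<2^{l+1}$. For
$\kappa>1$ both sides are $\asymp1$.

\subsection{An Upper Bound}
For a nonnegative sequence $\b u=(u_j)_{j\in\mathbb Z}$ let
\[
\|\b u\|=\Big(\sum_j2^ju_j^{r+1}\Big)^{1/(r+1)},\qquad
\widehat u_j=\sum_{i\ge j}u_i .
\]
We start with a standard form of Hardy's inequality.

\begin{lemma}\label{lem:hardy}
For nonnegative sequences $\b u$ and $\b y$ with finite support,
\[
\|\widehat{\b u}\|\lesssim\|\b u\|\qquad\text{and}\qquad
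\sum_j2^jy_j\,\widehat u_j^{\,r}\lesssim\|\b y\|\,\|\b u\|^r .
\]
\end{lemma}
\begin{proof}
The sequence $(u_{j+l})_j$ has norm $2^{-l/(r+1)}\|\b u\|$. Summing over $l\ge0$
gives the first bound. The second then follows from H\"older's inequality.
\end{proof}

We now divide the nodes of positive score, and all the edges, into levels:
\[
V_i=\{v:2^{i-1}<z_v\le2^i\},\qquad E_j=\{e:2^{j-1}<m_e\le2^j\}.
\]
For the rest of this subsection, $y_j=2^{-j}a(E_j)$. The norm of $\b y$ bounds the
optimal cost from below.

\begin{lemma}\label{lem:opt}
We have $\|\b y\|^{r+1}\lesssim(T_r^\star)^r$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:scores}, each node meets edges of $E_j$ of total weight at most
$6\cdot2^j$. So, in any ordering, the edges of $E_j$ with $t_e\le y_j/12$ weigh at
most $a(E_j)/2$. Therefore
$(T_r^\star)^r\ge\sum_j\frac12\,2^jy_j\,(y_j/12)^r$.
\end{proof}

The same norm bounds the cost of a spectral ordering from above. The key point is
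that an edge has only two ends, so it contributes to the scores in at most two
levels.

\begin{lemma}\label{lem:upper}
Let $b$ and $L\ge0$ be integers. Let $W_-$ and $W_+$ be the total weights of the
edges in levels below $b$ and above $b+L$, respectively. Then every spectral
ordering $\b\sigma$ satisfies
\[
T_r(\b\sigma)^r\lesssim n^rW_-
+\|\b y\|\Big(s_L^\theta\big(\|\b y\|+2^{-\theta(b+L)}W_+\big)\Big)^r .
\]
\end{lemma}
\begin{proof}
Let $u_i=|V_i|$ for $i\ge b$ and $u_i=0$ otherwise. If $e\in E_j$ with $j\ge b$,
then the first end of $e$ and all nodes before it lie in levels $j$ and above. So
$t_e\le\widehat u_j$. Using $t_e\le n$ for the other edges, Lemma~\ref{lem:hardy}
gives
\[
T_r(\b\sigma)^r\lesssim n^rW_-+\|\b y\|\,\|\b u\|^r .
\]
It remains to prove that
\begin{equation}\label{eq:count}
\|\b u\|\lesssim s_L^\theta\big(\|\b y\|+2^{-\theta(b+L)}W_+\big).
\end{equation}

Suppose first that $\kappa\le1$. If $v\in V_i$ is an end of $e\in E_j$, then
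$i\le j$, and \eqref{eq:w} gives
\begin{equation}\label{eq:ell}
\ell_{ve}\le z_v^{\kappa-1}m_e^{-\kappa}\le2\cdot2^{-j}\,2^{(1-\kappa)(j-i)}.
\end{equation}
Define
\[
y_{ji}=2^{-j}\sum_{v\in V_i}a(\{e\in E_j:e\ni v\}),\qquad\text{so that}\qquad
\sum_iy_{ji}\le2y_j .
\]
We sum \eqref{eq:load} over $v\in V_i$, apply \eqref{eq:ell}, and use
$1-\theta=1/(r+1)$. For $i\ge b$ this yields
\[
2^{i/(r+1)}u_i\le2\sum_{j\ge i}2^{j/(r+1)}\,y_{ji}\,2^{(\theta-\kappa)(j-i)}
=2(X_i+Y_i),
\]
where $X_i$ collects the terms with $j\le b+L$ and $Y_i$ collects the others.

In $X_i$ we have $0\le j-i\le L$. H\"older's inequality with exponents $r+1$ and
$1/\theta$ gives $X_i^{r+1}\le s_L^r\sum_j2^jy_{ji}^{r+1}$. Since
$\sum_iy_{ji}^{r+1}\le(2y_j)^{r+1}$, we find
\[
\Big(\sum_{i\ge b}X_i^{r+1}\Big)^{1/(r+1)}\le2s_L^\theta\|\b y\|.
\]
In $Y_i$ we may write $j-i=l+l'$ with integers $0\le l\le L$ and
$0\le l'\le j-b-L$. Hence $2^{(\theta-\kappa)(j-i)}\le s_L^\theta2^{\theta(j-b-L)}$,
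and
\[
\Big(\sum_{i\ge b}Y_i^{r+1}\Big)^{1/(r+1)}\le\sum_{i\ge b}Y_i
\le2s_L^\theta\,2^{-\theta(b+L)}\sum_{j>b+L}2^jy_j
=2s_L^\theta\,2^{-\theta(b+L)}W_+ .
\]
The triangle inequality now gives \eqref{eq:count}.

If $\kappa>1$, then $\ell_{ve}\le1/m_e\le2\cdot2^{-j}$, which is the bound
\eqref{eq:ell} for $\kappa=1$. The argument above then applies with $\kappa$
replaced by $1$, and $s_L\asymp1$ for both values of $\kappa$.
\end{proof}

\subsection{Networks That Attain the Bound}
Next we superpose examples of the type in section~\ref{sec:scores}, on $J+1$ scales.

\begin{lemma}\label{lem:lower}
Let $\kappa\le(1+\theta)/2$. For every integer $J\ge0$ there is an unweighted
network $G_J$ with $\asymp2^{(1-\delta)J}s_J$ nodes on which every spectral ordering
satisfies $T_r(\b\sigma)\gtrsim s_J^\theta\,T_r^\star$.
\end{lemma}
\begin{proof}
Set $K=3\lceil16^{r+1}\rceil$ and $A=2^{(1-\delta)J}$. For $j=0,\dots,J$, take
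$q_j=\lceil A2^{(\delta-1)j}\rceil$ disjoint complete bipartite graphs, each with
\[
h_j=K\lceil2^{\kappa j}\rceil\ \text{ hubs}\qquad\text{and}\qquad
N_j=K2^j\ \text{ decoys}.
\]
We say that these nodes have type $j$. Choose one hub from each bipartite graph and
join the chosen hubs in a chain. Finally, take a path on new nodes with
$P=\lceil As_J^{1/(r+1)}\rceil$ edges, called the tail, and join one of its ends to
the last hub in the chain. The result $G_J$ is connected. As $h_j\le N_j$, every
node of type $j$ has degree at most $N_j+2\le2N_j$.

Since $A2^{(\delta-1)j}\ge1$, the rounding changes each quantity by a factor of at
most two. The total number of decoys, and the number of hubs of type $j$, are thus
\[
D=\sum_jq_jN_j\asymp As_J,\qquad H_j=q_jh_j\asymp A2^{-\kappa j/r}.
\]
So $G_J$ has $\asymp As_J$ nodes. With $H_j=0$ for other $j$, we also have
$\|\b H\|^{r+1}\asymp A^{r+1}s_J\asymp P^{r+1}$.

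Consider the ordering that begins with the hubs, by decreasing type, and continues
with the tail. Every edge outside the tail meets a hub. At most $2N_jH_j$ edges meet
a hub of type $j$, and they have $t_e\le\widehat H_j$. Tail edges have
$t_e\le\widehat H_0+P$, and $\widehat H_0\le\|\widehat{\b H}\|\lesssim P$. By
Lemma~\ref{lem:hardy},
\begin{equation}\label{eq:good}
(T_r^\star)^r\le\sum_j2K2^jH_j\widehat H_j^{\,r}+P(\widehat H_0+P)^r
\lesssim P^{r+1}.
\end{equation}

Now consider the scores. They are positive by Lemma~\ref{lem:scores}, because
$1-\kappa\ge1/(2r+2)$. Tail nodes have $z_v\le d_v\le2$. An edge at a decoy $v$ of
type $j$ has $m_e\le2N_j$, so \eqref{eq:load} and \eqref{eq:w} give
\[
z_v^{1-\kappa}=\sum_{e\ni v}w_e\ge\tfrac12h_j(2N_j)^{-\kappa}
\ge\tfrac14K^{1-\kappa}.
\]
Hence $z_v\ge K4^{-1/(1-\kappa)}\ge K16^{-(r+1)}\ge3$. Every spectral ordering
therefore places all the decoys before the tail, and
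\begin{equation}\label{eq:bad}
T_r(\b\sigma)^r\ge PD^r .
\end{equation}
Dividing by \eqref{eq:good}, we obtain
$T_r(\b\sigma)/T_r^\star\gtrsim D/P\asymp s_J^\theta$.
\end{proof}

\subsection{The Threshold}
The two bounds match, uniformly in $\alpha$ and $p$, and give the main theorem.

\begin{theorem}\label{thm:main}
For all $\alpha\ge1$, $p>1$, $r\ge1$ and $n\ge2$,
\begin{equation}\label{eq:main}
R_r(n)\asymp\Big(\sum_{k=1}^nk^{-\kappa(r+1)/r}\Big)^{r/(r+1)},
\end{equation}
with constants that depend only on $r$. The ratio $T_r(\b\sigma)/T_r^\star$ is
bounded over all weighted networks and their spectral orderings if and only if
\begin{equation}\label{eq:threshold}
p<\alpha+\frac{\alpha-1}{r}.
\end{equation}
In that case its supremum is $\asymp\zeta(\kappa(r+1)/r)^{r/(r+1)}$, where $\zeta$
is the Riemann zeta function.
\end{theorem}
\begin{proof}
In an unweighted network, Lemma~\ref{lem:scores} gives $1/6\le m_e\le n$. Take
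$b=-2$ and $L=\lceil\log_2n\rceil+2$ in Lemma~\ref{lem:upper}, so that $W_-=W_+=0$.
By Lemma~\ref{lem:opt}, $T_r(\b\sigma)\lesssim s_L^\theta T_r^\star$. Together with
\eqref{eq:dyadic}, this is the upper bound in \eqref{eq:main}.

We turn to the lower bound. If $\kappa>(1+\theta)/2$, the sum in \eqref{eq:main} is
at most $1+2r$, and it is enough to note that $R_r(n)\ge1$. So assume
$\kappa\le(1+\theta)/2$, which implies $|\delta|\le1$. Choose $C_0\ge1$, depending
only on $r$, such that $G_J$ has at most $\nu_J=C_02^{(1-\delta)J}s_J$ nodes. Then
$\nu_J\ge2^J$ and $\nu_{J+1}\le12\nu_J$. If $n<\nu_0$, the sum is again
$\lesssim1$. Otherwise let $J$ be the largest integer with $\nu_J\le n$, and now put
$L=\lceil\log_2n\rceil\ge J$. By Lemma~\ref{lem:lower} and \eqref{eq:dyadic}, it
suffices to show that $s_L\lesssim s_J$.

From $n<12\nu_J$ we get
\begin{equation}\label{eq:gap}
2^{L-J}\lesssim2^{-\delta J}s_J=\sum_{l=0}^J2^{-\delta l}.
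\end{equation}
The last sum is at most $(J+1)2^J$, so $L+1\lesssim J+1$. If $\delta\le0$, the terms
of $s_L$ are nonincreasing, and $s_L\le\frac{L+1}{J+1}s_J\lesssim s_J$. If
$\delta>0$, the same reasoning applied to
$2^{-\delta L}s_L=\sum_{l=0}^L2^{-\delta l}$ gives
$s_L\lesssim2^{\delta(L-J)}s_J$. In this case the sum in \eqref{eq:gap} is at most
$2/\delta$, so $2^{\delta(L-J)}\lesssim\delta^{-\delta}\lesssim1$. This proves
\eqref{eq:main}.

Finally, \eqref{eq:threshold} is equivalent to $\kappa>\theta$. If it fails, then
$R_r(n)\to\infty$. If it holds, then $s_L\lesssim\zeta(\kappa/\theta)$ for all $L$.
Given a weighted network, choose $b$ and $L$ so that $W_-=W_+=0$.
Lemmas~\ref{lem:opt} and~\ref{lem:upper} give
$T_r(\b\sigma)\lesssim\zeta(\kappa/\theta)^\theta T_r^\star$. Letting $n\to\infty$
in \eqref{eq:main} shows that this order is attained.
\end{proof}

For $r=1$ we recover the three regimes listed in section~\ref{sec:mot}. We also see
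that, as $p$ increases to $2\alpha-1$, the best constant grows like
$(2\kappa-1)^{-1/2}$.

The threshold is not only an effect of large $n$. The next result bounds the deficit
\eqref{eq:eta} of a spectral ordering in terms of the optimal deficit alone, as
Cheeger-type inequalities do for cuts \cite{BH}.

\begin{corollary}\label{cor:deficit}
Fix $\alpha\ge1$ and $p>1$, and for $0<t\le1/3$ let
\[
\varphi(t)=\begin{cases}
t&\text{if }p<2\alpha-1,\\
t\sqrt{\log(1/t)}&\text{if }p=2\alpha-1,\\
t^{(p-1)/(2p-2\alpha)}&\text{if }p>2\alpha-1.
\end{cases}
\]
There is a constant $C=C(\alpha,p)$ such that
$\eta(\b\sigma)\le C\varphi(\eta^\star)$ for every spectral ordering of every
weighted network. If $p\ge2\alpha-1$, there are unweighted networks with
$\eta^\star\to0$ on which every spectral ordering has
$\eta(\b\sigma)\ge\varphi(\eta^\star)/C$.
\end{corollary}
\begin{proof}
Take $r=1$. The case $p<2\alpha-1$ is contained in Theorem~\ref{thm:main}, so assume
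$\kappa\le1/2$. Given $L\ge0$, choose $b$ so that
$b+L=\lceil\log_2(W^2/T_1^\star)\rceil$. Then
$2^{-(b+L)/2}W_+\le\sqrt{T_1^\star}$, and $\|\b y\|\lesssim\sqrt{T_1^\star}$ by
Lemma~\ref{lem:opt}. The Cauchy--Schwarz inequality gives
\[
W_-=\sum_{j<b}2^jy_j\le2^{b/2}\|\b y\|\lesssim2^{-L/2}W .
\]
Lemma~\ref{lem:upper} therefore shows that
\[
\eta(\b\sigma)\lesssim\sqrt{s_L}\,\eta^\star+2^{-L/2}.
\]
Let $L=\lceil(1-\kappa)^{-1}\log_2(1/\eta^\star)\rceil$. If $\kappa=1/2$ then
$s_L=L+1$, and if $\kappa<1/2$ then $s_L\le2^{\delta L}/(1-2^{-\delta})$ with
$\delta=1-2\kappa$. The upper bound follows in both cases, because
$1/(2-2\kappa)=(p-1)/(2p-2\alpha)$.

For the converse we use $G_J$, in the notation of the proof of
Lemma~\ref{lem:lower}. Here $\sum_jN_jH_j\asymp A2^{(1-\kappa)J}$ and
$P\asymp A\sqrt{s_J}\lesssim A2^{(1-\kappa)J}$. So $W\asymp A2^{(1-\kappa)J}$ and
$(n+1)W\asymp P^22^{(1-\kappa)J}$. By \eqref{eq:good} and \eqref{eq:bad},
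\[
\eta^\star\lesssim2^{-(1-\kappa)J},\qquad
\eta(\b\sigma)\gtrsim\sqrt{s_J}\,2^{-(1-\kappa)J}.
\]
The last expression is at least $2^{-J/2}$, and it equals $2^{-J/2}\sqrt{J+1}$ when
$\kappa=1/2$. Since $\varphi$ is increasing near zero, the claim holds for all large
$J$.
\end{proof}

\subsection{An Explicit Constant}
The constants in Theorem~\ref{thm:main} are not optimized. For $r=1$, and in the
range relevant to computation, a different argument gives a simple explicit bound.
Its first step combines two classical ideas: a fractional matching bounds the size
of a cover from below \cite{BYE}, and the cost of a schedule can be bounded pair by
pair, as in Smith's rule \cite{Smith}.

\begin{theorem}\label{thm:explicit}
Let $\alpha\le p<2\alpha-1$. Every spectral ordering of every weighted network
satisfies
\[
T_1(\b\sigma)\le\Big(1+\frac{2^{1-\kappa}}{2\kappa-1}\Big)T_1^\star .
\]
\end{theorem}
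\begin{proof}
Here $1/2<\kappa\le1$. Put $c_e=m_e^{\kappa-1}w_e$. By \eqref{eq:w} and
Lemma~\ref{lem:scores},
\begin{equation}\label{eq:matching}
\frac{2^{-\beta}}{m_e}\le c_e\le\frac1{m_e},\qquad
\sum_{e\ni v}a_ec_e\le1\quad\text{for every }v .
\end{equation}
Indeed, $c_e\le\ell_{ve}$ if $z_v>0$, while $z_v=0$ forces $\kappa=1$ and $c_e=w_e$.
For $1/2<\gamma\le1$ define
\[
g_\gamma(e,e')=\min\{c_e,c_{e'}\}^\gamma\max\{c_e,c_{e'}\}^{1-\gamma},\qquad
Q_\gamma=\sum_{e,e'}a_ea_{e'}\,g_\gamma(e,e').
\]

First consider an optimal ordering. Each position is occupied by one node, so
\eqref{eq:matching} gives
\begin{equation}\label{eq:Qlower}
Q_1\le\sum_ea_e\Big(2\sum_{e':\,t_{e'}<t_e}a_{e'}c_{e'}
+\sum_{e':\,t_{e'}=t_e}a_{e'}c_{e'}\Big)
\le\sum_ea_e(2t_e-1)=2T_1^\star-W .
\end{equation}

Now let $t_e$ refer to $\b\sigma$. Every node with $\sigma_v<t_e$ has
$z_v\ge m_e>0$. Counting these nodes with \eqref{eq:load}, we find
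\[
t_e-1=\sum_{e'}a_{e'}B(e,e'),\qquad
B(e,e')=\sum_{v\in e',\ \sigma_v<t_e}\ell_{ve'} .
\]
We claim that $B\le g_1+2^{1-\kappa}g_\kappa$. The first end of $e'$ has
$\ell_{ve'}=c_{e'}$. If only this end occurs in the sum, then
$c_{e'}\le1/m_{e'}\le1/m_e\le2c_e$, and so $B\le2g_1\le g_1+2^{1-\kappa}g_\kappa$.
If both ends occur, both have score at least $m_e$. Then
$w_{e'}\le2^{-\beta}m_e^{-\kappa}$, and hence $c_{e'}\le2^{-\beta}/m_e\le c_e$. The
second end contributes at most
\[
c_{e'}(m_{e'}/m_e)^{1-\kappa}\le c_{e'}(2c_e/c_{e'})^{1-\kappa}
=2^{1-\kappa}g_\kappa(e,e'),
\]
which proves the claim. Since $B(e,e')=0$ unless $t_{e'}<t_e$, each unordered pair
of edges contributes at most once. Thus
\begin{equation}\label{eq:Qupper}
T_1(\b\sigma)-W\le\tfrac12\big(Q_1+2^{1-\kappa}Q_\kappa\big).
\end{equation}

To compare the two sums, note that
$g_\gamma(e,e')=\sqrt{c_ec_{e'}}\exp(-(\gamma-\frac12)|\log c_e-\log c_{e'}|)$.
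Taking the Fourier transform of the exponential factor, we obtain
\[
Q_\gamma=\frac1\pi\int_{-\infty}^\infty
\frac{\gamma-\frac12}{(\gamma-\frac12)^2+\omega^2}\,
\Big|\sum_ea_ec_e^{1/2+\mathrm i\omega}\Big|^2d\omega .
\]
For $\varepsilon=\kappa-\frac12\le\frac12$ we have
$\frac{\varepsilon}{\varepsilon^2+\omega^2}
\le\frac1{2\varepsilon}\cdot\frac{1/2}{1/4+\omega^2}$,
so $Q_\kappa\le Q_1/(2\kappa-1)$. Let $\rho\ge2$ be the constant in the statement.
Then \eqref{eq:Qlower} and \eqref{eq:Qupper} give
$T_1(\b\sigma)\le W+\rho(T_1^\star-W/2)\le\rho T_1^\star$.
\end{proof}

\section{Comparison with Other Rankings}\label{sec:comp}
The baselines in \cite{TH19} include the degree, the eigenvector centrality and the
$k$-core number. Degree ranking is the case $\alpha=1$ of Theorem~\ref{thm:main}, so
its worst-case ratio has order $\sqrt n$. No ordering has a ratio above $n$, and the
other two baselines attain this order.

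\begin{proposition}\label{prop:eig}
For $m\ge5$ there is an unweighted network with $2m+3$ nodes and $T_1^\star\le9m+3$
on which sorting by eigenvector centrality, or by $k$-core number, gives
$T_1\ge m^2$.
\end{proposition}
\begin{proof}
Take $K_{2,m}$, with nodes $v_1,\dots,v_m$ on the larger side, and a disjoint star
with center $c$ and $m$ leaves. Add the edge $\{c,v_1\}$. Three nodes meet all
$3m+1$ edges, which gives the bound on $T_1^\star$. It suffices to show that both
rankings put $v_1,\dots,v_m$ before every node of the star.

The nodes of $K_{2,m}$ have core number two, and those of the star have core number
one. Next, let $\b\phi$ be the Perron eigenvector, with eigenvalue
$\lambda\ge\sqrt{2m}>3$. A leaf has entry $\phi_c/\lambda<\phi_c$, and the equation
at $c$ gives $\phi_{v_1}=(\lambda-m/\lambda)\phi_c\ge\lambda\phi_c/2$. For $k\ge2$ we
have $\phi_{v_k}=\phi_{v_1}-\phi_c/\lambda\ge(\lambda/2-1/\lambda)\phi_c>\phi_c$.
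\end{proof}

Table~\ref{tab:ratios} collects these results. It includes the exponents
$(\alpha,p)=(10,20)$ used in \cite{TH19} and the exponents $(10,11)$ used for
hypergraphs in \cite{TH23}.

\begin{table}[ht]
\centering
\begin{tabular}{|lcl|}
\hline
\textbf{Ranking} & $\kappa$ & \textbf{Worst-case ratio}\\
\hline
Eigenvector centrality & & $\Theta(n)$\\
$k$-core number & & $\Theta(n)$\\
Degree & $0$ & $\Theta(n^{1/2})$\\
NSM, $\alpha=10$, $p=20$ & $9/19$ & $\Theta(n^{1/38})$\\
NSM, $\alpha=10$, $p=19$ & $1/2$ & $\Theta(\sqrt{\log n})$\\
NSM, $\alpha=10$, $p=11$ & $9/10$ & at most $2.34$\\
\hline
\end{tabular}
\caption{Worst-case value of $T_1/T_1^\star$ over connected unweighted networks with
at most $n$ nodes. The last row also holds for weighted networks.}
\label{tab:ratios}
\end{table}

\section{Discussion}\label{sec:disc}
We have determined, up to constant factors, how much can be lost in the worst case
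by relaxing the logistic core--periphery problem and sorting the solution. The
answer suggests taking $p$ only slightly above $\alpha$. This keeps global
convergence, and Theorem~\ref{thm:explicit} then gives a small constant. The price
is that the convergence rate $\kappa$ stated in \cite{TH19,TH23} is close to one.

The value $2\alpha-1$ has appeared before, as a limit on convergence arguments. It
is noted in \cite{TH23} that an earlier nonlinear Perron--Frobenius theorem applies
only for $p\ge2\alpha-1$, and the hypothesis of the global convergence theorem in
\cite{BST} forces $2\kappa<1$. For single-layer graphs, these are parameter values
at which the ranking has no constant-factor guarantee.

Our lower bounds are asymptotic worst-case statements with large hidden constants.
They are consistent with the good experimental results in \cite{TH19}, since
$n^{1/38}$ grows very slowly, and Table~\ref{tab:ratios} gives a theoretical reason
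to prefer the method to the three baselines. We have not determined the exact
constant for $\alpha<p<2\alpha-1$. For $p<\alpha$ our bounds apply to global
solutions of \eqref{eq:relax}, and we do not know whether they hold for the output
of the iteration from a uniform starting vector.

\end{document}
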